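# Admissible Minimax Estimation of Location Vectors with an Estimated Scale: The Boundary of Admissibility Depends on the Scale Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies admissibility of estimators of the location vector of a $p$-variate scale mixture of normals, $p\ge3$. The unknown scale $\tau^2$ is estimated by an independent statistic $w$ such that $w/\tau^2$ has a known density. Under moment conditions on the two distributions, and for any given quadratic loss, a generalized Bayes estimator is shown to be minimax and admissible among all estimators.

For regular priors near the harmonic prior, the boundary of admissibility is found to depend on the law of $w$. If the prior has tail $|\theta/\tau|^{2-p}(\log|\theta/\tau|)^\kappa$, its estimator is admissible among scale equivariant estimators exactly when $\kappa\le1$. Among all estimators, the condition is $\kappa\le1$ for a chi-square $w$. It is $\kappa\le\frac12$ for a sum of two chi-squares with unequal weights, the larger weight being on at least two degrees of freedom. It is $\kappa\le0$ for a difference of two chi-squares, not both with two degrees of freedom, outside a discrete set of weight ratios.

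## 1. Introduction

Berger (1975) found minimax estimators of a location vector for scale mixtures of normal densities. The note that is our starting point, cited below as the Note, adds an unknown scale and estimates it by an independent statistic which need not be a chi-square. Here we ask which estimators in that model cannot be improved further.

The vector $z$ has density
$$\int_0^\infty (2\pi\tau^2v)^{-p/2}|\Sigma|^{-1/2}\exp\Big\{-\frac{(z-\theta)'\Sigma^{-1}(z-\theta)}{2\tau^2v}\Big\}\,dF(v),\qquad p\ge3,\tag{1.1}$$
where $\theta$ and $\tau>0$ are unknown, and $F$ and the positive definite matrix $\Sigma$ are known. We also observe $w$, independent of $z$. Two assumptions are in force throughout.

**(A1)** $Ev^{-p/2}<\infty$, and $Ev^{t}<\infty$ for some $t>1$. We scale $\Sigma$ so that $Ev=1$.

**(A2)** $w/\tau^2$ has a known density on the real line, and $E|w/\tau^2|^t$ is finite for all $t>0$ and for some $t<0$.

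Condition (A1) allows the normal, the contaminated normal, and the multivariate $t$ with more than two degrees of freedom. Condition (A2) allows the main example of the Note,
$$w/\tau^2\sim c_1\chi^2_m+c_2\chi^2_n,\qquad c_1>0,\quad c_2\le c_1,\tag{1.2}$$
with independent chi-squares and known coefficients.

For known scale, Brown (1971) gave the integral test for admissibility in the normal case. Maruyama (2003) and Maruyama and Takemura (2008) obtained admissible minimax estimators for nonnormal densities.

For unknown scale, normal $z$ and chi-square $w$, Strawderman (1973) found proper Bayes minimax estimators. Maruyama and Strawderman (2021, 2023) proved admissibility for hierarchical priors with power tails, up to and including the harmonic prior. In their 2017 paper they located the boundary $\kappa=1$ for improvements detectable by the unbiased estimate of risk, and conjectured that it is the true boundary. For spherical densities with a residual vector, their 2020 paper proves admissibility of shrinkage estimators within the equivariant class, and describes admissibility among all estimators as a longstanding problem. I know of no earlier admissible minimax estimator for (1.1) with a general $F$ and a general $w$.

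Section 2 gives such an estimator. Section 3 gives integral tests, and Section 4 applies them to (1.2). For the tail in the abstract the outcome is as follows.

| Law (1.2) of $w$ | Admissible among equivariant estimators iff | Admissible among all estimators iff |
|---|---|---|
| $c_2=0$ or $c_2=c_1$ | $\kappa\le1$ | $\kappa\le1$ |
| $0<c_2<c_1$, $m\ge2$ | $\kappa\le1$ | $\kappa\le\frac12$ |
| $c_2<0$, $(m,n)\ne(2,2)$, $c_2/c_1$ outside a discrete set | $\kappa\le1$ | $\kappa\le0$ |

The first row agrees with the conjectured boundary. The other rows show that this boundary is not universal, even for normal $z$. In those cases an estimator can be admissible in the equivariant class and yet be dominated by an estimator outside it.

The admissibility proofs use the method of Blyth (1951), in the manner of Brown and Hwang (1982). Reducing a risk comparison to a differential inequality follows Brown (1979). That moments and nuisance coordinates can move a boundary of admissibility was seen, for a coordinate of a location vector, by Portnoy (1975) and Berger (1976).

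## 2. Admissible Minimax Estimators

Let $Q$ be a known positive definite matrix and take the loss
$$(\delta-\theta)'Q(\delta-\theta)/\tau^2.\tag{2.1}$$
Put $q=(p-2)/2$ and $\Omega=\Sigma^{-1}Q^{-1}\Sigma^{-1}$. For $L\ge2$ consider the prior
$$\pi(\theta/\tau)\,\tau^{-p-1}d\theta\,d\tau,\qquad \pi(\mu)=(L^2+\mu'\Omega\mu)^{-q}\,\ell\big(\log(L^2+\mu'\Omega\mu)\big).\tag{2.2}$$
The function $\ell$ is always assumed *regular*. This means that it is positive, $C^2$ and eventually monotone, that $r\ell'(r)/\ell(r)$ has a finite limit $\kappa$ as $r\to\infty$, and that $r^2\ell''(r)/\ell(r)$ stays bounded. The basic example is $\ell(r)=r^\kappa$ for $r\ge1$. Values below $r=1$ do not enter (2.2), so we take $\ell$ constant on $(-\infty,0]$.

The generalized Bayes estimator is
$$\delta_\pi=E(\theta\tau^{-2}\mid z,w)\big/E(\tau^{-2}\mid z,w).$$

**Theorem 2.1.** *Assume (A1) and (A2).*

*(a) If $\ell$ is regular and $\int_1^\infty dr/\{r\ell(r)\}=\infty$, then $\delta_\pi$ is admissible.*

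*(b) If $\ell\equiv1$ and $L$ is sufficiently large, then $\delta_\pi$ has smaller risk than $z$ at every $(\theta,\tau)$. It is therefore minimax and admissible.*

The proof needs a canonical form and three lemmas.

**Canonical form.** After multiplying $z$ and $\theta$ by $\Omega^{1/2}$ we may assume $\Omega=I$ and $Q=\Sigma^{-2}$. Put $\varepsilon=(z-\theta)/\tau$ and $\xi=\Sigma^{-1}\varepsilon$. Then $E\xi\varepsilon'=I$, and Stein's (1981) identity, applied given $v$, reads
$$E\,\xi'H(\mu+\varepsilon)=E\,v\operatorname{div}H(\mu+\varepsilon).\tag{2.3}$$

Let $j$ range over the signs of $w$ that have probability $P_j>0$, and let $E_j$ denote expectation given the sign. Write $S=|w|=\tau^2V$ and $\lambda=\log V$. Define
$$\rho_j(t)=\frac{E_jV^{t+1}}{E_jV^t},\qquad \rho_j=\rho_j(1),\qquad \alpha_j=\frac{\rho_j'(1)}{\rho_j},\qquad\beta_j=\frac{\rho_j''(1)}{\rho_j}.\tag{2.4}$$
Moments are log-convex, so $\alpha_j\ge0$.

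Multiplying $S$ by a known constant depending on $j$ changes neither the problem nor $\alpha_j,\beta_j$. We do this so that $E_jV\lambda=0$. With $E^{(k)}h=E_j(V^kh)/E_jV^k$ we then have
$$E^{(1)}\lambda=0,\qquad E^{(2)}\lambda=\alpha_j,\qquad E^{(2)}\lambda^2-E^{(1)}\lambda^2=\beta_j.\tag{2.5}$$

Use the parameters $\mu=\theta/\tau$ and $t=\log\tau^2$, and the observations
$$x=z/\sqrt S=(\mu+\varepsilon)/\sqrt V,\qquad y=\log S=t+\lambda .$$
Every estimator can be written $z-\sqrt S\,\Sigma\gamma_j(x,y)$, and its loss is $|\xi-\sqrt V\gamma_j|^2$. It is scale equivariant when $\gamma_j$ is free of $y$.

Put $\langle\mu\rangle=(L^2+|\mu|^2)^{1/2}$ and $r(\mu)=\log\langle\mu\rangle^2$. For a function $U$ on $\mathbb R^2$ let $\Pi_U(\mu,t)=\pi(\mu)U(r(\mu),t)$, and set
$$M_j^U=E_jV^{q+2}\,\Pi_U(\sqrt Vx-\varepsilon,y-\lambda),\qquad N_j^U=E_jV^{q+3/2}\xi\,\Pi_U(\sqrt Vx-\varepsilon,y-\lambda).$$
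Change variables from $(\mu,t)$ to $(x,y)$ with $(\varepsilon,V)$ fixed. For $U>0$ this shows that the Bayes rule for $\Pi_U\,d\mu\,dt$ is $N_j^U/M_j^U$. In particular $\delta_\pi$ corresponds to $\gamma_j^\pi=N_j^1/M_j^1$. Its excess Bayes risk under $\Pi_U$ is
$$\mathcal E(U)=\sum_jP_j\iint\frac{|N_j^U-\gamma_j^\pi M_j^U|^2}{M_j^U}\,dx\,dy.\tag{2.6}$$

Fix $\eta\in(0,\frac1{10})$ such that $Ev^{1+6\eta}$ and $EV^{-6\eta}$ are finite. By (1.1), the density of $\varepsilon$ at $e$ is at most $C|e|^{-p-2-12\eta}$. Here and below $C$ and $c$ are positive constants that may change from line to line.

Call a positive function $H$ *tame* if $H(P')\le Ce^{\eta|P'-P|}H(P)$ for all points $P,P'$. This holds if $H(P')/H(P)$ is bounded by a polynomial in $|P'-P|$, as it is for $\ell$.

**Lemma 2.1.** *Fix $\mu$. Let $H\in C^2(\mathbb R^p)$ satisfy, for all $\nu$ and for $k=0,1,2$,*
$$|\nabla^kH(\nu)|\le\Theta\langle\nu\rangle^{-k}\max\{1,(\langle\mu\rangle/\langle\nu\rangle)^{p+6\eta}\}.$$
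*Then, with $C$ independent of $\mu$ and $L$,*
$$|EH(\mu-\varepsilon)-H(\mu)|+\langle\mu\rangle\,|E\xi H(\mu-\varepsilon)+\nabla H(\mu)|\le C\Theta\langle\mu\rangle^{-2\eta}.$$

PROOF. The remainder $H(\mu-\varepsilon)-H(\mu)+\varepsilon'\nabla H(\mu)$ is bounded in absolute value by
$$C\Theta(|\varepsilon|/\langle\mu\rangle)^{1+2\eta}+\Theta(\langle\mu\rangle/\langle\mu-\varepsilon\rangle)^{p+6\eta}\,1\{|\varepsilon|>\langle\mu\rangle/2\}.$$
For $|\varepsilon|\le\langle\mu\rangle/2$ this is Taylor's theorem. Otherwise bound the three terms separately.

Multiply by $1+|\varepsilon|$ and take expectations. The first term gives $C\Theta\langle\mu\rangle^{-1-2\eta}$. The second gives $C\Theta\langle\mu\rangle^{-1-6\eta}$, by the density bound and $\int\langle\nu\rangle^{-p-6\eta}d\nu\le C$. Q.E.D.

**Lemma 2.2.** *Fix $x,y,j$ and put $r=r(x)$. Let $W\in C^2(\mathbb R^2)$ satisfy, for $k=0,1,2$,*
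$$|\partial_r^kW(r+r',y+y')|\le\Theta\,\omega(r',y'),\qquad\omega(r',y')=\exp\{2\eta(|r'|+|y'|)+\max(-r',0)\}.$$
*Put $\Phi=\ell W$, and evaluate $\Phi$ and $\Phi_r$ at $(r+\lambda,y-\lambda)$. Then, for fixed $L$,*
$$e^{qr}M_j^W=E_jV^2\Phi+O(\Theta\ell(r)e^{-\eta r}),$$
$$e^{(q+1/2)r}N_j^W=\frac{2x}{\langle x\rangle}E_jV(q\Phi-\Phi_r)+O(\Theta\ell(r)e^{-\eta r}).$$

PROOF. Condition on $V$, put $\mu=\sqrt Vx$, and write $r(\mu)=r+\lambda'$. Then $\lambda'$ lies between $0$ and $\lambda$, and
$$|\lambda'-\lambda|=\big|\log\{1+L^2e^{-r}(V^{-1}-1)\}\big|\le Ce^{-\eta r}(V^{-\eta}+V).$$
The function $\omega$ is submultiplicative and $q>3\eta$. Hence Lemma 2.1 applies to $\Pi_W(\cdot,y-\lambda)$ with the constant
$$C\Theta\,\ell(r)\,e^{-q(r+\lambda')+\eta|\lambda'|}\,\omega(\lambda',-\lambda).$$
For $V\le1$ this constant is at most $C\Theta\ell(r)e^{-qr}V^{-q-1-5\eta}$.

The main terms for $M_j^W$ and $N_j^W$ are
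$$V^{q+2}e^{-q(r+\lambda')}\Phi\quad\text{and}\quad 2xV^{q+2}e^{-(q+1)(r+\lambda')}(q\Phi-\Phi_r),$$
both evaluated at $(r+\lambda',y-\lambda)$. Replace $\lambda'$ by $\lambda$ using the mean value theorem. After the normalizations in the statement, each error is at most $C\Theta\ell(r)e^{-\eta r}(V^{-6\eta}+V^C)$, and this is integrable. Q.E.D.

Restricting $(\varepsilon,\lambda)$ to a bounded set shows that $M_j^1\ge ce^{-qr}\ell(r)$. Lemma 2.2 with $W=1$ therefore gives
$$\gamma_j^\pi(x)=\frac2{\rho_j}\{q-e_j(r)\}\frac{x}{\langle x\rangle^2}+O(e^{-(1/2+\eta)r}),\qquad q-e_j(r)=\frac{E^{(1)}(q\ell-\ell')(r+\lambda)}{E^{(2)}\ell(r+\lambda)}.\tag{2.7}$$
In particular $\delta_\pi$ has bounded risk. By (2.5),
$$e_j(r)=(1+q\alpha_j)\,\ell'(r)/\ell(r)+O(r^{-2}).\tag{2.8}$$

For $\Phi=\ell U$, evaluated as in Lemma 2.2, define
$$\mathcal L_jU(r,y)=\ell(r)^{-1}\big\{E^{(1)}(\Phi_r-q\Phi)+(q-e_j(r))E^{(2)}\Phi\big\}.$$
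This operator annihilates constants. Hence $\mathcal L_jU=O(H)$ whenever $H$ is a tame bound for $|\nabla U|$.

**Lemma 2.3.** *Let $U_i\in C^2(\mathbb R^2)$ and $H_i$ be tame, with $|\nabla U_i|+|\nabla^2U_i|\le H_i\le CU_i$, all constants being independent of $i$. Suppose that $\iint_{r\ge1}\ell U_i<\infty$, that $U_i\to1$ pointwise, and that*
$$\mathcal J(U_i):=\sum_j\iint_{r\ge1}\ell(r)\,\frac{(\mathcal L_jU_i)^2+e^{-2\eta r}H_i^2}{U_i}\,dr\,dy\longrightarrow0 .$$
*Then $\delta_\pi$ is admissible. If the functions depend only on $r$, and the conditions hold with the integrations over $y$ omitted, then $\delta_\pi$ is admissible among scale equivariant estimators.*

PROOF. Drop the index $i$. The numerator in (2.6) is unchanged when $U$ is replaced by $W=U-U(r,y)$. Lemma 2.2 applies to this $W$ with $\Theta=CH(r,y)$. Together with (2.7) it gives
$$|N_j^U-\gamma_j^\pi M_j^U|\le Ce^{-(q+1/2)r}\ell(r)\,(|\mathcal L_jU|+e^{-\eta r}H).$$
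Also $M_j^U\ge ce^{-qr}\ell U$, and $\int\langle x\rangle^{-p}h(r(x))\,dx\le C\int_1^\infty h(r)\,dr$ for $h\ge0$. Thus $\mathcal E(U)\le C\mathcal J(U)$.

To obtain a finite prior, put $U^{[n]}=U/(1+e^{r-n})$. The total mass of $\Pi_{U^{[n]}}$ is at most $Ce^n\iint_{r\ge1}\ell U$. Lemma 2.2 applies to $W=U^{[n]}$ with $\Theta=CU^{[n]}(r,y)$, and $M_j^{U^{[n]}}\ge ce^{-qr}\ell U^{[n]}$. So the integrand of $\mathcal E(U^{[n]})$ is at most $C\langle x\rangle^{-p}\ell U$, uniformly in $n$. Dominated convergence gives $\mathcal E(U^{[n]})\to\mathcal E(U)$.

We have found finite priors whose densities tend pointwise to $\pi(\mu)$, and under which the excess Bayes risk of $\delta_\pi$ tends to zero. Suppose $\delta$ is at least as good as $\delta_\pi$. Then $(\delta+\delta_\pi)/2$ lowers the risk by at least $\frac14E(\delta-\delta_\pi)'Q(\delta-\delta_\pi)/\tau^2$. By Fatou's lemma this quantity vanishes for almost every $(\mu,t)$. Since $(z,w)$ has a density, $\delta=\delta_\pi$ almost everywhere, and the risks coincide.

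For equivariant estimators the risk is free of $t$, and the same argument applies with priors on $\mu$ alone. Q.E.D.

We shall use one family of cutoff functions several times. Let $d\in\{0,\frac12,1\}$ and suppose $\int_1^\infty dr/\{r^d\ell(r)\}=\infty$. Then $\kappa\le1$, so $\ell(r)\le Cr^{9/8}$ for $r\ge1$. Put $\ell_*=\ell$ if $\ell$ is eventually nondecreasing, and $\ell_*=1$ otherwise. Thus $\ell(r)\le C\ell_*(s)$ for $1\le r\le s$. For $s\ge1$ define
$$\psi(s)=\frac1{I_i}\int_s^\infty\frac{du}{u^d\ell_*(u)\{1+(u/i)^4\}},$$
with $I_i$ chosen to make $\psi(1)=1$.

As $i\to\infty$ we have $I_i\to\infty$ and $\psi\to1$ pointwise. For fixed $i$, $\psi(s)=O(s^{-3})$, which gives the integrability required in Lemma 2.3 in every application below. Uniformly in $i$,
$$s|\psi''|\le C|\psi'|,\qquad s|\psi'|\le C\psi,\qquad\int_1^\infty s^d\ell_*\psi'^2\,ds\le1/I_i .\tag{2.9}$$
The second inequality follows from the first by integrating $|\psi'|$ over $[s,2s]$.

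PROOF OF THEOREM 2.1. (a) Take $d=1$, $s=(1+r^2+y^2)^{1/2}$, $U=\psi(s)^2$ and $H=C\psi|\psi'|$. By (2.9), these functions satisfy the conditions of Lemma 2.3, and
$$\mathcal J(U)\le C\int_1^\infty s\,\ell_*\psi'^2\,ds\le C/I_i\to0 .$$

(b) In this part no constant depends on $L$. Put
$$M_j^0=E_jV^{q+2}\pi(\sqrt Vx),\qquad N_j^0=-E_jV^{q+3/2}(\nabla\pi)(\sqrt Vx),\qquad\gamma^0_j=N_j^0/M_j^0 .$$
The ratio $\langle\sqrt Vx\rangle/\langle x\rangle$ lies between $1$ and $\sqrt V$. Hence $M_j^0$ is comparable to $\langle x\rangle^{-2q}$. For $k\le2$, the $k$th derivatives of $M_j^0$ and $N_j^0$ are $O(\langle x\rangle^{-2q-k})$ and $O(\langle x\rangle^{-2q-1-k})$.

Apply Lemma 2.1 to $\pi$ and to its derivatives of order at most two. It gives the same bounds for $M_j^1-M_j^0$ and $N_j^1-N_j^0$, with an extra factor $L^{-2\eta}$. Therefore, for large $L$ and $k\le2$,
$$|\nabla^k\gamma_j^0|\le C\langle x\rangle^{-1-k},\qquad|\nabla^k(\gamma_j^\pi-\gamma_j^0)|\le CL^{-2\eta}\langle x\rangle^{-1-k}.\tag{2.10}$$

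By (2.3), the risk of $z$ exceeds that of $\delta_\pi$ by
$$\Delta(\mu)=E\big[2v\operatorname{div}\gamma^\pi-V|\gamma^\pi|^2\big]\big((\mu+\varepsilon)/\sqrt V\big).$$
Let $\Delta^0(\mu)$ be the same expression with $\gamma^0$ in place of $\gamma^\pi$ and with argument $\mu/\sqrt V$. We claim that
$$\sup_\mu\,\langle\mu\rangle^2|\Delta(\mu)-\Delta^0(\mu)|\to0\qquad(L\to\infty).\tag{2.11}$$

By (2.10), $\langle\mu\rangle^2$ times the difference of the integrands tends to zero uniformly in $\mu$, for fixed $(\varepsilon,v,V)$. It is also bounded by $C(1+v)(1+V)^2(1+X)$, where $X=\langle\mu\rangle^2/\langle\mu+\varepsilon\rangle^2$. On the set $|\mu+\varepsilon|<|\mu|/2$, the density of $\varepsilon$ given $v$ is at most $C|\mu|^{-p}$. Since $p\ge3$, this gives $E(X^{5/4}\mid v)\le C$. Uniform integrability proves (2.11).

It remains to bound $\Delta^0$ from below. Direct calculation gives $\gamma_j^0(x)=\phi_j(\log|x|^2)\,x/|x|^2$, where
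$$\phi_j=2q\,\frac{E_jVY^{q+1}}{E_jV^2Y^q},\qquad Y=\frac{V|x|^2}{L^2+V|x|^2}.$$
We have $\phi_j'/\phi_j=(q+1)E^*(1-Y)-qE^{**}(1-Y)$, where $E^*$ and $E^{**}$ are the expectations weighted by $VY^{q+1}$ and $V^2Y^q$. Both $1-Y$ and the ratio $Y/V$ of these weights decrease in $V$. Chebyshev's association inequality gives $E^*(1-Y)\ge E^{**}(1-Y)$. So $\phi_j$ increases, and its limit is $2q/\rho_j$.

Now evaluate $\phi_j$ at $\log|\mu|^2-\lambda$, so that it decreases in $V$. The same inequality gives
$$E_jV^2\phi_j^2\le(2q/\rho_j)E_jV^2\phi_j\le2qE_jV\phi_j .$$
Since also $\phi_j(\log|x|^2)\ge c|x|^2/\langle x\rangle^2$,
$$\Delta^0(\mu)=|\mu|^{-2}E\{4V(q\phi+\phi')-V^2\phi^2\}\ge2q|\mu|^{-2}EV\phi\ge c\langle\mu\rangle^{-2}.$$
The bound extends to $\mu=0$ by continuity. By (2.11), $\Delta>0$ everywhere when $L$ is large.

Finally, $z$ has constant risk and is minimax even when $\tau$ is known (Kiefer, 1957). Admissibility of $\delta_\pi$ follows from (a). Q.E.D.

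## 3. Other Priors

For heavier priors the answer depends on the numbers (2.4). Define the *index* $d$ of $w$ as follows.

- $d=1$ if both signs occur and $\alpha_+\ne\alpha_-$.
- $d=\frac12$ if $\alpha_j$ does not depend on $j$ and some $\beta_j>0$.
- $d=0$ if $(\alpha_j,\beta_j)$ does not depend on $j$ and $\beta_j<0$, or if the law of $V$ given each sign is a gamma law with the same shape.

For positive $w$, the index is left undefined only when $\beta_+=0$ and $w$ is not gamma.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\ell$ be regular.*

*(a) The estimator $\delta_\pi$ is admissible among scale equivariant estimators if and only if $\int_1^\infty dr/\ell(r)=\infty$.*

*(b) If $w$ has index $d$, then $\delta_\pi$ is admissible among all estimators if and only if*
$$\int_1^\infty\frac{dr}{r^d\,\ell(r)}=\infty .\tag{3.1}$$

Both directions involve the operators
$$\mathcal N_j^\pm H(r,y)=E^{(1)}H_r\pm q\,(E^{(2)}-E^{(1)})H,$$
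in which $H$ and $H_r$ are evaluated at $(r\pm\lambda,y\mp\lambda)$. Put
$$b_j=\frac{q\alpha_j}{1+q\alpha_j},\qquad a_j=\frac{q\beta_j}{2(1+q\alpha_j)^3},\qquad D_j=\partial_r-b_j\partial_y .$$
Thus $D_j$ is differentiation in $r$ with $y+b_jr$ fixed, and $\partial_r-\partial_y=D_j-\partial_y/(1+q\alpha_j)$.

Let $H_k$ be a tame bound for $|\nabla^kH|$. Taylor's theorem and (2.5) give
$$\mathcal N_j^\pm H=(1+q\alpha_j)D_jH+O(H_2),\tag{3.2}$$
$$\mathcal N_j^\pm H=(1+q\alpha_j)(D_jH\pm a_jH_{yy})+O(|\nabla D_jH|+H_3).\tag{3.3}$$
Applying $\mathcal L_j$ to $H-H(r,y)$ and using (2.8), we also get, for $r\ge1$,
$$\mathcal L_jH=\mathcal N_j^+H+O(H_1/r).\tag{3.4}$$

These formulas suggest where the index comes from. An improvement can spread over a range of $y=\log S$ of width $r$ when there are two speeds $b_\pm$, and of width $\sqrt r$ when $a_j>0$. Spreading lowers its quadratic cost, as in Fujita's (1966) theorem on the semilinear heat equation. The next lemma constructs the profiles that are needed.

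Write $\bar r=1+\log(1+e^r)$. The functions $\bar r'-1$, $\bar r''$ and $\bar r'''$ are $O(\bar r^{-10})$ on the whole line.

**Lemma 3.1.** *Let $d=0$ with $w$ arbitrary, or let $d\in\{\frac12,1\}$ be the index of $w$. There are a tame function $G\le C\bar r^{-d}$ and $C^2$ functions $G_j$, not all zero, with the following properties. Each $G_j$ is either identically zero or between $cG$ and $CG$. Moreover $|\nabla G_j|\le C\bar r^{-1/4}G$, and*
$$\sum_j\bar P_j\,\mathcal N_j^-G_j\ge-Cr^{-5/4}G\quad(r\ge1),\qquad\text{where }\bar P_j=P_jE_jV.\tag{3.5}$$

PROOF. For $d=0$ take $G=G_j=1$. In the other cases $G=G^0+G^1$, and we write $\sigma=\bar r$.

*Case (i): $d=\frac12$.* Choose $j$ with $a=a_j>0$, put $u=y+b_jr$, and let
$$G^0=\sigma^{-1/2}e^{-u^2/(4a\sigma)},\qquad G^1=\frac{\sigma^{1/4}}{\sigma+u^2}.$$
Take $G_j=G$, and take zero for the other sign.

Any polynomial in $u/\sqrt\sigma$, multiplied by $G^0$, is $O(\sigma^{1/4}G^1)$. Hence $|\partial_\sigma^i\partial_u^kG|\le C\sigma^{1/4-i-k/2}G$ for $i+k\le3$. This gives the gradient bound and makes the error in (3.3) $O(r^{-5/4}G)$.

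The operator $\partial_\sigma-a\partial_u^2$ annihilates $G^0$, and
$$(\partial_\sigma-a\partial_u^2)G^1\ge\Big(\frac1{4\sigma}-\frac{1+6a}{\sigma+u^2}\Big)G^1 .$$
The right side is nonnegative for $u^2\ge C\sigma$. Elsewhere it is at least $-C\sigma^{-5/4}G^0$. This proves (3.5).

*Case (ii): $d=1$.* Put $u=\{2y+(b_++b_-)r\}/(b_+-b_-)$. In the coordinates $(r,u)$ we have $D_\pm=\partial_r\mp\partial_u$. With $\zeta=u/\sigma$ let
$$G^0=\frac{(1-4\zeta^2)_+^3}{\sigma},\qquad G^1=\frac{\sigma^{-5/4}}{1+100\zeta^2},\qquad G_\pm=\frac{G\mp\zeta G^0}{\bar P_\pm(1+q\alpha_\pm)} .$$
Then $G_\pm$ is comparable to $G$, and $|\nabla^kG_\pm|\le C\sigma^{1/4-k}G$ for $k=1,2$.

By (3.2) and the identity $\partial_\sigma G^0+\partial_u(\zeta G^0)=0$, the left side of (3.5) equals $2\partial_\sigma G^1+O(r^{-7/4}G)$. Here
$$\partial_\sigma G^1=\Big(\frac34-\frac2{1+100\zeta^2}\Big)\frac{G^1}{\sigma}.$$
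This is nonnegative for $|\zeta|\ge\frac14$, and at least $-C\sigma^{-5/4}G^0$ otherwise.

It remains to check, in both cases, that $G$ and the derivative bounds just used are tame. If $\sigma$ is large at $P$ and $|P'-P|\le\sigma/2$, use $|\nabla\log G|\le C\sigma^{-1/4}$. Otherwise use $G^1\le G\le C\sigma^{1/4}G^1$, which bounds $G(P')/G(P)$ by a polynomial in $|P'-P|$. The same argument applies to $G$ multiplied by powers of $\bar r$ and $\ell$. Q.E.D.

PROOF OF THEOREM 3.1.

**Sufficiency.** We apply Lemma 2.3, with $\psi$ as in (2.9) for the relevant $d$. Write $h=\psi|\psi'|$. For part (a), take $d=0$, $s=(1+r^2)^{1/2}$, $U=\psi(s)^2$ and $H=Ch$. The one-dimensional $\mathcal J(U)$ is at most $C/I_i$.

In part (b), the case $d=1$ is Theorem 2.1(a). In the remaining cases $\alpha=\alpha_j$ and $b=b_j$ do not depend on $j$.

*Case (i): $d=\frac12$.* Take $u=y+br$, $s=(1+r^2+u^4)^{1/2}$ and $U=\psi(s)^2$. By (2.9),
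$$|D_jU|+|\nabla^2U|\le Ch,\qquad|\nabla U|\le C\sqrt s\,h .$$
With $H=C\sqrt s\,h$, formulas (3.2) and (3.4) give
$$\mathcal J(U)\le C\iint_{r\ge1}\ell_*(s)\,\psi'(s)^2\,(1+s/r^2)\,dr\,du .$$
The integral of $1+s/r^2$ over $\{r\ge1,\ 2^k\le s\le2^{k+1}\}$ is $O(2^{3k/2})$. Hence $\mathcal J(U)\le C\int_1^\infty\sqrt s\,\ell_*\psi'^2ds\le C/I_i$.

In the two cases with $d=0$ we take $s=(1+r^2)^{1/2}$ and $U=\psi(s)^2K$. The function $K$ depends on a parameter $T$ and tends pointwise to $1$ as $T\to\infty$. From the definition of $\mathcal L_j$,
$$\mathcal L_jU=\psi^2\mathcal L_jK+O(hK).$$

*Case (ii): $d=0$, gamma law.* If the shape is $N$, then $\alpha=1/(N+1)$. Integration by parts gives $E^{(2)}f(\lambda)=E^{(1)}\{f(\lambda)+\alpha f'(\lambda)\}$. Take
$$K=\frac1{1+u^2/T^2},\qquad u=y+br-\frac{\alpha\log\ell(r)}{1+q\alpha}.$$
Put $\tilde q=q-e_j(r)$ and $\tilde K=K-K(r,y)$. Then
$$\ell(r)\mathcal L_jK=E^{(1)}\Big[\{(1+\tilde q\alpha)\ell'-e_j(r)\ell\}\tilde K+\{(1+\tilde q\alpha)u_r-\tilde q\alpha\}\,\ell K_u\Big],$$
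where $\ell,\ell',u_r,\tilde K$ and $K_u$ are evaluated at $(r+\lambda,y-\lambda)$.

By (2.8), the two expressions in braces are $O(\ell(r)r^{-2})$ and $O(r^{-2})$, up to polynomial factors in $\lambda$. Since $|K_u|\le K/T$, we get $\mathcal L_jK=O(K/(Tr^2))$. With $H=C(h+\psi^2/T)K$ and $\int K\,du\le CT$, it follows that
$$\mathcal J(U)\le C(T/I_i+1/T).$$

*Case (iii): $d=0$, $\beta_j<0$.* Put $a=-a_j>0$, $u=y+br$ and $\sigma=T+\bar r$. Take $K=K^0+K^1$, where
$$K^0=\sqrt{T/\sigma}\;e^{-u^2/(4a\sigma)},\qquad K^1=\frac{\sqrt{T/\sigma}}{\sigma+u^2}.$$
We have $(1+|u|/\sqrt\sigma)^6K^0\le C\sigma^{1/8}K$. Indeed, where the polynomial factor exceeds $\sigma^{1/8}$, the left side is $O(K^1)$. Consequently
$$|\nabla K|+|\nabla^2K|\le C\sigma^{-3/8}K,\qquad|\nabla D_jK|+|\nabla^3K|\le C(\sigma^{-11/8}+\sigma^{-3/8}/\bar r)K.$$
In particular $K$ and these bounds are tame, uniformly for large $T$.

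Since $\partial_\sigma K^0=a\,\partial_u^2K^0$, formulas (3.3) and (3.4) yield
$$|\mathcal L_jK|\le CK^1/\sigma+C(\sigma^{-11/8}+\sigma^{-3/8}/r)K .$$
Now $\int K\,du\le C\sqrt T$ and $\int K^1du\le C\sqrt T/\sigma$. With $H=C(h+\sigma^{-3/8}\psi^2)K$ we obtain
$$\mathcal J(U)\le\frac{C\sqrt T}{I_i}+C\sqrt T\int_1^\infty r^{9/8}\big(\sigma^{-11/4}+\sigma^{-3/4}r^{-2}\big)dr\le C\Big(\frac{\sqrt T}{I_i}+T^{-1/8}\Big).$$

In cases (ii) and (iii), the choice $T=\sqrt{I_i}$ gives $\mathcal J(U)\to0$.

**Necessity.** Suppose the integral in (3.1) converges, taking $d=0$ for part (a). Then $\ell(r)\to\infty$. For the rest of the proof $r$ stands for $\log|x|^2$.

By (2.7) and (2.8), $x'\gamma_j^\pi(x)\le\bar\phi_j(r)$ for some Lipschitz function $\bar\phi_j$ which is bounded away from $0$ and $\infty$ and satisfies
$$\rho_j\bar\phi_j(r)/2=q-(1+q\alpha_j)\ell'(r)/\ell(r)+O(r^{-2})\qquad(r\to\infty).\tag{3.6}$$

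With $G_j$ from Lemma 3.1, the competing estimator is $\gamma_j^\pi+g_j(r,y)\,x/|x|^2$, where
$$g_j=\frac{c_0\,\vartheta(r)\,G_j}{\ell(r)},\qquad\vartheta(r)=\exp\Big(-\int_r^\infty k\Big),\qquad k(r)=\bar r^{-9/8}+\frac{\bar r^{-d}}{\ell(r)}+\frac{\Lambda}{1+e^{\eta(r-r_1)}} .$$
The function $k$ is integrable at $+\infty$, and it is tame uniformly in $\Lambda$ and $r_1$. We shall choose $\Lambda$, then $c_0\in(0,1]$, then $r_1$. For $d=0$ the competitor is equivariant.

Put $Z=\mu+\varepsilon$ and $R=\log|Z|^2$. By (2.3), the reduction in risk is at least
$$E\,|Z|^{-2}\{\bar v(\varepsilon)A(R,t)-B(R,t)\},\tag{3.7}$$
where $\bar v(\varepsilon)=E(v\mid\varepsilon)$ and
$$A=4EV(qg+g_r),\qquad B=EV^2(2\bar\phi g+g^2)>0 .$$
In $A$ and $B$ the functions are evaluated at $(R-\lambda,t+\lambda)$, and the expectation is over $V$ and the sign.

By monotone likelihood ratio, $\bar v$ is nondecreasing in $\varepsilon'\Sigma^{-1}\varepsilon$. Its mean is one. Hence
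$$\bar v\ge v_0:=Ev^{1-p/2}/Ev^{-p/2}>0,$$
and there is $K_0$ such that $\bar v\ge1$ for $|\varepsilon|>K_0$.

*Step 1: for large $\Lambda$, we have $v_0A\ge2B$ whenever $R\le r_1$.*

We have $g_r\ge(k-C\bar r^{-1/4})g$, and $k\ge\Lambda/2$ on $(-\infty,r_1]$. So, for large $\Lambda$ and $r_1$, the inequality $qg+g_r\ge(q+k)g/2$ holds everywhere. For $R\le r_1$ this gives
$$A\ge2E\,Vg\,\{q+\Lambda/(1+V^{-\eta})\}.$$

Choose a compact interval $[V_0,V_1]\subset(0,\infty)$ with positive probability under each sign. Since $\vartheta$ increases and $G/\ell$ is tame, the value of $g_j$ at any $V>V_1$ is at most $CV$ times its value at any point of $[V_0,V_1]$. As $g$ is bounded,
$$B\le CEV^2g\le CE\,Vg\min(V,1),$$
with $C$ independent of $\Lambda$, $c_0$ and $r_1$. The ratio $\min(V,1)/\{q+\Lambda/(1+V^{-\eta})\}$ tends to zero uniformly in $V$ as $\Lambda\to\infty$. This proves the step.

We now fix $\Lambda$. Later constants do not depend on $c_0$ or $r_1$.

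*Step 2: for small $c_0$ and large $r_1$, we have $A-B\ge cR^{-9/8}B$ whenever $R\ge r_1$.*

Put $f_j=G_j/\ell$ and $f_*=G(R,t)/\ell(R)$. Then
$$\frac{A-B}{4c_0}=\sum_j\bar P_jE^{(1)}\vartheta'f_j+\sum_j\bar P_j\Big\{E^{(1)}\vartheta\,(qf_j+\partial_rf_j)-\frac{\rho_j}2E^{(2)}\vartheta\bar\phi_jf_j\Big\}-\frac{c_0}4EV^2\vartheta^2f^2 .$$
For $R\ge r_1$ we have $c\le\vartheta(R)\le1$ and $|\vartheta(R-\lambda)-\vartheta(R)|\le Ck(R)|\lambda|e^{\eta|\lambda|}$. The first sum is at least $ck(R)f_*$. The last term is $O(c_0k(R)f_*)$, because $f_*\le Ck(R)$.

In the second sum, split $\vartheta(R-\lambda)$ into $\vartheta(R)$ and the increment.

For the part with $\vartheta(R)$, expand $1/\ell(R-\lambda)$ and use (3.6). Up to an error $O(R^{-5/4}f_*)$, the expression in braces becomes
$$\frac{\vartheta(R)}{\ell(R)}\Big[\mathcal N_j^-G_j+\frac{\ell'(R)}{\ell(R)}\,G_j(R,t)\big\{qE^{(1)}\lambda-1+(1+q\alpha_j)-qE^{(2)}\lambda\big\}\Big].$$
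The inner braces vanish by (2.5). By (3.5), this part of the sum is at least $-CR^{-5/4}f_*$.

For the part with the increment, replace $f_j$ by $f_j(R,t)$, $\partial_rf_j$ by $0$, and $\rho_j\bar\phi_j/2$ by $q$. The error is $O(R^{-1/4}k(R)f_*)$. What remains in the braces is
$$qf_j(R,t)\,(E^{(1)}-E^{(2)})\,\vartheta(R-\lambda).$$
This is nonnegative, because $\vartheta(R-\lambda)$ decreases in $V$.

Since $k(R)\ge cR^{-9/8}$, the first sum dominates all the negative terms when $c_0$ is small and $r_1$ is large. Thus $A-B\ge c\,c_0k(R)f_*$. Also $B\le Cc_0f_*$, which proves the step.

*Step 3: the quantity (3.7) is positive.*

Steps 1 and 2 give $A\ge(1+c\bar R^{-9/8})B$ for all $R$. So the integrand of (3.7) is positive when $|\varepsilon|>K_0$.

Suppose first that $|\mu|>2K_0$, and discard the event $|\varepsilon|>|\mu|/2$. The function $\log B$ is Lipschitz in $R$, uniformly in $t$ and $r_1$. On the remaining event, therefore, $\tilde B(Z)=B/|Z|^2$ is comparable to $\tilde B(\mu)$ and equals $\tilde B(\mu)\{1+O(|\varepsilon|/|\mu|)\}$. We have $E(\bar v-1)=0$ and $E(1+v)|\varepsilon|^{2\eta}<\infty$. Hence, for large $|\mu|$, (3.7) is at least
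$$\tilde B(\mu)\big\{c(\log|\mu|)^{-9/8}-C|\mu|^{-2\eta}\big\}.$$
This is positive for $|\mu|>K_1$, where $K_1$ does not depend on $r_1$.

Finally take $r_1\ge2\log(K_0+K_1)$. If $|\mu|\le K_1$ and $|\varepsilon|\le K_0$, then $R\le r_1$, and the integrand is positive by Step 1. The competitor thus has strictly smaller risk at every parameter point. Q.E.D.

## 4. Linear Combinations of Chi-Squares

Theorem 3.1 and the following result give the table in Section 1.

**Theorem 4.1.** *Let $w$ have the law (1.2).*

*(i) If $c_2=0$ or $c_2=c_1$, the index is $0$.*

*(ii) If $0<c_2<c_1$ and $m\ge2$, the index is $\frac12$.*

*(iii) If $c_2<0$ and $(m,n)\ne(2,2)$, the index is $1$, except for ratios $c_2/c_1$ in a set with no limit point in $(-\infty,0)$.*

PROOF. In case (i) the law is gamma. For the other cases put $a=m/2$, $b=n/2$, $N=a+b$ and $c=|c_2|/c_1$. Let $\Gamma$ be a gamma variable of shape $N$.

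*Case (ii).* Put $\omega=1-c$. Up to a constant factor, $V=\Gamma\cdot(1-\omega X)$, where $X\sim\mathrm{Beta}(b,a)$ is independent of $\Gamma$. For $t>0$ and $k\ge0$, let $\nu_k(t)$ be the mean of the density on $(0,1)$ proportional to
$$x^{b+k-1}(1-x)^{a-1}(1-\omega x)^t .$$
Put
$$s_k=N+k+t,\qquad y_k=b+k-\omega s_k\nu_k,\qquad W_k=(a-1)c+y_{k+1}.$$
Then $\rho(t)=s_0(1-\omega\nu_0)=a+t+y_0$, so we must show that $y_0''>0$.

The derivative of $x^{b+k}(1-x)^a(1-\omega x)^{t+1}$ integrates to zero over $(0,1)$. This gives $(b+k)/\nu_k=W_k+\omega s_k$, and hence
$$y_k=\nu_kW_k=\frac{(b+k)W_k}{W_k+\omega s_k}.\tag{4.1}$$
As $k\to\infty$ we have $\nu_k\to1$ and $y_k/k\to c>0$. Since $a\ge1$, downward induction in (4.1) shows that all $y_k$ and $W_k$ are positive.

Differentiate (4.1) in $t$, and put $h_k=\omega s_k\nu_k^2/(b+k)$. The result is
$$y_k'=h_k\Big(y_{k+1}'-\frac{W_k}{s_k}\Big),\qquad y_k''=h_k\Big\{y_{k+1}''+\frac{2\,(W_k/s_k-y_{k+1}')(\omega+y_{k+1}')}{W_k+\omega s_k}\Big\}.$$
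Here $h_k\to\omega<1$. Also $y_k'$ and $y_k''$ are $O(k)$, because $\nu_k'$ and $\nu_k''$ are joint cumulants of the bounded variables $x$ and $\log(1-\omega x)$.

Iterating $y_k'\le h_ky_{k+1}'$ therefore gives $y_k'\le0$. On the other hand $\nu_k'\le0$, since it is the covariance of an increasing and a decreasing function. So $y_k'\ge-\omega\nu_k>-\omega$. These two bounds show that $y_k''>h_ky_{k+1}''$. Iteration gives $y_k''\ge0$ for all $k$, and then $y_0''>0$.

*Case (iii).* Given its sign, $V$ is a constant multiple of $\Gamma Y$, where $Y\in(0,1)$ is independent of $\Gamma$. The density of $Y$ is proportional to
$$(1-y)^{b-1}(c+y)^{a-1}\ \text{ for the sign }+,\qquad(1-y)^{a-1}(1+cy)^{b-1}\ \text{ for the sign }-.$$
So $\alpha_+-\alpha_-$ is real analytic in $c\in(0,\infty)$, and it suffices to show that it is not identically zero.

As $c\to0$, the two laws of $Y$ tend to $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(1,a)$. Thus
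$$\alpha_+\to\frac1{a+1},\qquad\alpha_-\to\frac1{N+1}+\frac12-\frac1{a+2}.$$
If $\alpha_+\equiv\alpha_-$, then
$$\frac1{a+1}+\frac1{a+2}=\frac12+\frac1{N+1}.$$
Letting $c\to\infty$ gives the same equation with $b$ in place of $a$ on the left. Hence $a=b$, and the equation reduces to $(a+1)(a+2)=4a+2$. This forces $a=b=1$, the excluded case. Q.E.D.

## 5. Remarks

The condition in Theorem 2.1(a) cannot be weakened without information about $w$. By Theorem 3.1 with $d=1$, a regular prior (2.2) gives an admissible estimator for every $w$ satisfying (A2) if and only if $\int_1^\infty dr/\{r\ell(r)\}=\infty$. Among the tails $\ell(r)=r^\kappa$, the harmonic tail $\kappa=0$ is the heaviest with this property.

Theorem 3.1 also yields an ancillarity paradox of the kind found by Brown (1990), and it already occurs for normal $z$. Let an observed coin toss decide whether the scale estimator is $\tau^2\chi^2_m$ or $\tau^2\chi_n^2$, where $m\ne n$. Record the toss as the sign of $w$. Then $\alpha_+=2/(m+2)$ and $\alpha_-=2/(n+2)$, so the index is $1$, although each conditional problem has index $0$. For $\ell(r)=r^\kappa$ with $0<\kappa\le1$, the estimator $\delta_\pi$ is admissible given either outcome of the toss, and it is inadmissible unconditionally.

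Some cases remain open. When the index is undefined, the proofs above give admissibility if $\int_1^\infty dr/\{\sqrt r\,\ell(r)\}=\infty$ and inadmissibility if $\int_1^\infty dr/\ell(r)<\infty$, but they do not decide the range in between. Theorem 4.1 does not determine the index for $m=1$ and $0<c_2<c_1$. All results assume that the law of $w/\tau^2$ is known, so they do not cover variance component models in which $c_1$ and $c_2$ depend on an unknown variance ratio.
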